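# Identifiable latent bandits in polynomial time: Inverting well-conditioned networks of fixed depth to any fixed accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiable latent bandits choose treatments from a patient state recovered by nonlinear independent component analysis. Their guarantees describe the global optimum of a non-convex objective and leave open whether the state can be found efficiently. We give an algorithm whose time and sample size are polynomial in the dimension, at every fixed accuracy, when the mixing function is an invertible network of fixed depth with well-conditioned layers. The weights need not be random, and the activations are unknown and may be leaky ReLUs. Visit noise is Gaussian, and the population may have any law with bounded Poincaré constant and Fisher information. The algorithm solves one eigenvalue problem and recovers every direction of the state, up to an affine map. Its exponent is large and not explicit. With linear rewards and overlap in the logged treatments, it yields regret guarantees for a learned model. We also show that time polynomial in the inverse accuracy would give efficient quantum algorithms for worst-case lattice problems, and that for general bi-Lipschitz embeddings the same recovery guarantee needs exponentially many samples.

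## 1 Introduction

A patient with a chronic disease can try only a few therapies, so most of what guides the choice must come from earlier patients. Balcıoğlu et al. [2024] formalize this with a fixed latent state $Z$ for each patient. The state determines treatment responses and is seen through contexts $X_t=g(Z+\eta_t)$, where $g$ is unknown and invertible and $\eta_t$ is Gaussian. They prove that an optimal classifier of patient identity recovers $g^{-1}$ up to an affine map from infinite data, and that a greedy rule has constant regret given the correct model. Their extended version allows injective $g$ and bounds regret in terms of an assumed model error [Balcıoğlu et al., 2026]. In their simulations $g$ is an invertible leaky ReLU network, and the classifier is trained by stochastic gradient descent without a guarantee of success.

This gap is common in nonlinear independent component analysis (ICA) [Hyvärinen and Morioka, 2016]. Finite-sample analyses bound the statistical error of a trained network [Lyu and Fu, 2022, Jiang, 2026]. To our knowledge, none derives the success of training from the data model alone. Spectral objectives have an elegant theory over unrestricted function spaces [Sprekeler et al., 2014], but their affine recovery guarantees need Gaussian or other special latent laws [Han et al., 2026, Klindt et al., 2026]. Polynomial-time algorithms exist for linear mixing [Frieze et al., 1996, Arora et al., 2012], one-layer ReLU generators [Wu et al., 2019], and certain polynomial maps of a Gaussian [Chen et al., 2022]. In supervised learning, polynomial features handle fixed-depth networks with $\ell_1$-bounded or random weights [Zhang et al., 2016, Daniely et al., 2023]. They also handle Lipschitz functions of Gaussian and certain product inputs [Bizeul and Klartag, 2025]. Here, however, the weights can be dense and adversarial, and the contexts have an unknown, dependent law. Can a deep mixing network be inverted from contexts alone in polynomial time?

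**Contributions.** (1) We answer yes for well-conditioned networks, at fixed depth and accuracy, and for every population with bounded Poincaré constant and Fisher information (Theorem 1). To our knowledge, this is the first polynomial-time guarantee for nonlinear ICA with deep network mixing. (2) We prove that smooth networks of fixed depth and bounded spectral norms have polynomial approximations of dimension-free degree under every input law with bounded Poincaré constant. We extend this to the invertible leaky ReLU networks of our model (Theorem 2). (3) We bound the regret of greedy decisions made with the learned model, for linear rewards and logged treatments with overlap (Theorem 3). (4) We show that the fixed accuracy cannot be replaced by polynomial dependence on it, under a lattice assumption, and that networks cannot be replaced by general bi-Lipschitz embeddings (Theorem 4).

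## 2 Identifiable latent bandits with network mixing

We observe $Q$ independent patients, each with $T_o$ contexts in $\mathbb R^d$ and a hidden state in $\mathbb R^n$, where $2\le n\le d$ and $n$ is known. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for Frobenius norms, and $\|\cdot\|_q$ for $L^q$ norms of random variables. A random vector $U$ is *$M$-Poincaré* if $\operatorname{Var}u(U)\le M\,\mathbb E\|\nabla u(U)\|^2$ for all $C^1$ functions $u$.

For $\kappa\ge1$, an *$(L,\kappa)$-network* is a map
$$W_L\circ\sigma_L\circ W_{L-1}\circ\cdots\circ\sigma_1\circ W_0,$$
where the matrices satisfy $\|W_l\|\le\kappa$ and $\sigma_l$ applies a $\kappa$-Lipschitz activation to each coordinate. Widths are unrestricted. Activations may differ between neurons, so they include biases. The network is *smooth* if every activation has a $\kappa$-Lipschitz derivative.

**Assumption 1.** *(a) Each patient is generated by*
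$$Z\sim\pi,\qquad Y_t=Z+\eta_t,\qquad X_t=g(Y_t),\tag{1}$$
*where the $\eta_t\sim\mathcal N(0,I)$ are independent of each other and of $Z$.*

*(b) $Z$ is $\kappa$-Poincaré. It has a weakly differentiable density with Fisher information $\mathbb E[\nabla\log\pi(Z)\nabla\log\pi(Z)^\top]\preceq\kappa I$.*

*(c) $g$ is an $(L,\kappa)$-network, and one of the following holds.*

- *(c1) All matrices are $n\times n$ with singular values in $[1/\kappa,\kappa]$. The derivative of every activation takes values in $[1/\kappa,\kappa]$ and has total variation at most $\kappa$.*
- *(c2) $g$ is smooth and has a left inverse that is a smooth $(L,\kappa)$-network.*

In both cases $g^{-1}$ denotes the inverse network. The learner knows $L$ and $\kappa$, but not $\pi$, the weights, or the activations. Unit noise variance fixes the latent scale.

Part (b) allows products of Gaussian, Laplace or multimodal coordinates with bounded constants. It also allows dependence, for example any density $e^{-\Phi}$ with $\kappa^{-1}I\preceq\nabla^2\Phi\preceq\kappa I$. Case (c1) contains the simulation model of Balcıoğlu et al. [2024] when its matrices are well conditioned. Case (c2) contains well-conditioned smooth expanding networks and additive coupling flows.

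### 2.1 Identifiability in polynomial time

The Greedy1 rule of Balcıoğlu et al. [2024] summarizes a patient by a running average of features. We turn this into a learning criterion: *choose features whose running average can hardly be improved as a forecast of their next value.* The average of the $Y_t$ is sufficient for $Z$, so linear functions of $Y_t$ nearly pass this test. The average of any other feature contains noise that a better forecast could remove.

For a polynomial $p$ and a random vector $U$, define the *roughness*
$$[p]_U^2=\sum_{j\ge1}\mathbb E\|\nabla^jp(U)\|_F^2 .$$
It is a norm on polynomials modulo constants. Let $m=T_o-1$, $X=X_1$, $Y=Y_1$ and $\mathbf X=(X_1,\dots,X_m)$. For a scalar polynomial $f$, set
$$r_f=\sqrt m\Big(\frac1m\sum_{t=1}^mf(X_t)-f(X_{m+1})\Big),$$
$$\mathcal L(f)=\max_{\deg w\le k'}\Big\{2\,\mathbb E[r_f\,w(\mathbf X)]-\mathbb E\,w(\mathbf X)^2-\lambda'[w]_{\mathbf X}^2\Big\}+\lambda[f]_X^2.\tag{2}$$
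The maximum measures how much of the forecast error a polynomial $w$ can predict, as in minimax estimation of conditional moments [Dikkala et al., 2020]. It is a ridge regression, so $\mathcal L$ is an explicit quadratic form in the coefficients of $f$.

> **Algorithm 1** Spectral learning and greedy inference
>
> **Observational data**
> 1. Form $\widehat{\mathcal L}(f)$ and $\widehat{\operatorname{Var}}f(X)$ by replacing expectations with averages over patients.
> 2. Among polynomials of degree at most $k$ without constant term, let $h=(f_1,\dots,f_n)$ be the top $n$ generalized eigenvectors of $\widehat{\operatorname{Var}}$ relative to $\widehat{\mathcal L}$.
> 3. On a second batch of patients, for each treatment $a$, regress the logged reward on $\frac1m\sum_{t\le m}h(X_t)$ by least squares with an intercept. Call the fit $\hat\mu_a$.
>
> **Inference time**
>
> 4. At visit $t$, play $a_t\in\arg\max_a\hat\mu_a\big(\frac1t\sum_{s\le t}h(X_s)\big)$.

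We count running time in arithmetic operations, with cubic cost for a symmetric eigendecomposition.

**Theorem 1 (Polynomial-time identifiability).** *Fix $L$, $\kappa$ and $\varepsilon\in(0,1)$. There are a number of visits $T_o=O(\kappa^4/\varepsilon^2)$, parameters $k,k',\lambda,\lambda'$, and an exponent $C$, all depending only on $(\varepsilon,L,\kappa)$, for which the following holds. Under Assumption 1, given $Q\ge d^C/\beta$ patients, steps 1–2 run in time $Qd^C$. With probability at least $1-\beta$, there is an invertible affine map $\ell$ such that, for a new patient,*
$$\sup_{\|\theta\|=1}\mathbb E\Big[\big(\theta^\top(\ell(h(X))-g^{-1}(X))\big)^2\Big]\le\varepsilon^2.\tag{3}$$

Thus the affine identification of Balcıoğlu et al. [2024] can be carried out efficiently, from records whose length does not depend on the dimension. The supremum in (3) matters for decisions. An error that is small on average over coordinates could still erase the one direction on which a treatment depends. The proof is in Appendix A.4. Its main ingredient is that the degrees $k$ and $k'$ need not grow with the dimension.

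**Theorem 2 (Dimension-free polynomial approximation).** *Let $U$ be $M$-Poincaré and let $F$ be a smooth $(L,\kappa)$-network. For every $k$ and $\delta>0$ there are $k'$ and $B$, depending only on $(k,\delta,L,\kappa,M)$, and a linear map $p\mapsto P$ from polynomials of degree at most $k$ to polynomials of degree at most $k'$, such that $e=p\circ F-P$ satisfies*
$$\mathbb E\,e(U)^2+\mathbb E\|\nabla e(U)\|^2\le\delta^2[p]_{F(U)}^2,\qquad [P]_U\le B\,[p]_{F(U)}.\tag{4}$$
*Under Assumption 1, including case (c1), the same holds for $g$ at $Y$, for $g^{-1}$ at $X$, and for $g^{-1}$ applied to each block of $\mathbf X$. The constants then depend only on $(k,\delta,L,\kappa,m)$.*

Replacing each activation by a polynomial does not give this directly, because the errors of $n$ neurons can add up to order $\sqrt n$ along one direction. We also change the lower-order coefficients of $p$, so that the mean of every derivative is preserved. The Poincaré inequality then controls the errors one derivative at a time (Appendix A.2).

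### 2.2 Learning & inference guarantees

Suppose each patient in the second batch has one logged treatment $A\in\{1,\dots,K\}$, with reward $R=\theta_A^\top Z+\xi$ and $\|\theta_a\|\le1$. Given $Z$ and the contexts, every treatment has probability at least $p_0>0$. Given these and $A$, the noise $\xi$ has mean zero and variance at most $\kappa$. The logged treatment may therefore depend on the hidden state. The regret for a new patient is
$$\mathrm{Reg}_T=\sum_{t\le T}\big(\max_a\theta_a^\top Z-\theta_{a_t}^\top Z\big).$$

**Theorem 3 (Regret with a learned model).** *Fix $L,\kappa,K,p_0$ and $\varepsilon\in(0,1)$. There are choices of $T_o$, the parameters of Algorithm 1 and an exponent $C$, depending only on these, for which the following holds under Assumption 1 and the reward model above. With two batches of $Q\ge d^C/\beta$ patients, learning takes time $Qd^C$. With probability at least $1-\beta$, for a new patient drawn from $\pi$ and every $T$,*
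$$\mathbb E[\mathrm{Reg}_T]\le4\sqrt{2T\log(2K)}+\varepsilon T .$$
*On the same event, for each $\Delta>0$, there is a set of states of probability at most $\varepsilon^2/\Delta^2$ outside which the following holds. Every patient whose best treatment leads by at least $\Delta$ has $\sup_T\mathbb E[\mathrm{Reg}_T\mid Z]<\infty$.*

The first term is what the same argument gives when the true model is known. The last statement extends the constant regret of Greedy1 to a model computed in polynomial time. The proof is in Appendix A.5.

## 3 Limits and discussion

**Theorem 4 (Limits).** *Let $\pi=\mathcal N(0,I)$ in (1), and allow any number of visits per patient.*

*(a) Suppose that for all networks in case (c1) with $L=\kappa=2$, an algorithm attains (3) with probability $2/3$, and that both learning and evaluating $h$ take time $\mathrm{poly}(n,1/\varepsilon)$. Then the lattice problem GapSVP, with some polynomial approximation factor, has a polynomial-time quantum algorithm.*

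*(b) There are absolute constants $\kappa_0,\varepsilon_0,c>0$ with the following property for large $n$. No estimator that sees at most $e^{cn}$ contexts attains (3) with $\varepsilon=\varepsilon_0$ and probability $2/3$ for all $\kappa_0$-bi-Lipschitz maps $g:\mathbb R^n\to\mathbb R^{n+n^2}$.*

The proof is in Appendix A.6. Part (b) shows that Theorem 1 cannot follow from Lipschitz bounds alone. Part (a) uses an oscillating activation, so a fully polynomial algorithm for pure leaky ReLU networks remains possible.

Our results are theoretical, and we report no experiments. The exponent comes from repeated polynomial approximation and is not claimed to be practical. We do not analyze gradient descent on the mean-contrastive objective. Discrete populations, growing depth and ill-conditioned layers are outside our assumptions. Finding the true dependence on depth and accuracy is a natural next step.

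## A Appendix

### A.1 Moment bounds

Constants $c,C$ may change between lines. They never depend on a dimension or a width.

We use three standard facts. A product of $M$-Poincaré laws is $M$-Poincaré. A $b$-Lipschitz image of such a law is $b^2M$-Poincaré. Its coordinates satisfy $\mathbb E\,e^{c|U_i-\mathbb EU_i|}\le2$ for some $c=c(M)>0$ [Gromov and Milman, 1983].

In particular, $Y$ and $S=\frac1m\sum_{t\le m}Y_t$ are $2\kappa$-Poincaré. The vectors $X$, $\mathbf X$ and $\mathbf Y=(Y_1,\dots,Y_m)$ have Poincaré constants bounded in terms of $(L,\kappa,m)$.

The functions to which we apply the Poincaré inequality are locally Lipschitz, and they and their gradients grow at most polynomially. When such a function is not $C^1$, its input has a density, so the inequality extends by mollification.

For a word $\alpha=(i_1,\dots,i_j)$, write $|\alpha|=j$ and $\partial_\alpha=\partial_{i_1}\cdots\partial_{i_j}$. Then $[p]_U^2=\sum_{|\alpha|\ge1}\|\partial_\alpha p(U)\|_2^2$. The following iteration is familiar from higher-order concentration [Adamczak and Wolff, 2015].

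**Lemma 1.** *Let $U$ be $M$-Poincaré and let $q\ge2$ be a power of two. Then*
$$\|u(U)-\mathbb Eu(U)\|_q^2\le Mq^2\sum_i\|\partial_iu(U)\|_q^2.\tag{5}$$
*For polynomials $p$ of degree at most $k$,*
$$\sum_{|\alpha|\ge1}\|\partial_\alpha p(U)\|_q^2\le C(M,k,q)\,[p]_U^2.\tag{6}$$

*Proof.* Let $u$ be centered and write $G=\|\nabla u(U)\|$. For $q\ge4$, the Poincaré inequality for $u^{q/2}$ and Hölder's inequality give
$$\|u\|_q^q\le\|u\|_{q/2}^q+\tfrac14Mq^2\|u\|_q^{q-2}\|G\|_q^2 .$$
Hence $\|u\|_q^2\le\|u\|_{q/2}^2+\frac14Mq^2\|G\|_q^2$, and induction gives $\|u\|_q^2\le Mq^2\|G\|_q^2$. The triangle inequality in $L^{q/2}$ yields (5). Applying (5) to each $\partial_\alpha p$,
$$\sum_{|\alpha|=j}\|\partial_\alpha p\|_q^2\le2\sum_{|\alpha|=j}(\mathbb E\,\partial_\alpha p)^2+2Mq^2\sum_{|\alpha|=j+1}\|\partial_\alpha p\|_q^2 .$$
Downward induction from $j=k$ gives (6). □

### A.2 Proof of Thm 2

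Let $\Lambda$ be a positive function on $(0,1)$. Call an $(L,\kappa)$-network *$\Lambda$-regular at $U$* if both of the following hold.

1. Either all activations are $C^1$, or $U$ has a density and all layers are bi-Lipschitz bijections.
2. For each neuron, with activation $\sigma$ and random input $u$, and each $\tau\in(0,1)$, some $\Lambda(\tau)$-Lipschitz function $s:\mathbb R\to[-\kappa,\kappa]$ satisfies $\mathbb E|s(u)-\sigma'(u)|\le\tau$.

The first condition makes the chain rule valid almost surely. Smooth networks are regular with $\Lambda\equiv\kappa$.

**Lemma 2.** *The conclusion (4) holds for every network that is $\Lambda$-regular at an $M$-Poincaré input, with $k'$ and $B$ depending also on $\Lambda$.*

*Proof.* First consider a single activation layer $V=\sigma(U)$. The vector $V$ is $\kappa^2M$-Poincaré. Put $q_j=2^{j+2}$ and $r=q_k$, and let $\tau\in(0,1)$ be chosen below.

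*Step 1: one neuron.* We claim that there is a finite list of univariate polynomials, depending only on $(r,\tau,\kappa,M,\Lambda)$, such that each neuron $i$ has a member $s_i$ with
$$\|s_i(U_i-\mathbb EU_i)-\sigma_i'(U_i)\|_r\le\tau .\tag{7}$$
Since $|s-\sigma_i'|\le2\kappa$, regularity gives an approximation within $\tau/2$ in $L^r$ by a function bounded by $\kappa$, with a Lipschitz constant independent of $i$. The class of such functions is invariant under shifts. By Arzelà–Ascoli, it is totally bounded in the norm $\sup_x|s(x)|e^{-c|x|/r}$. Every bounded continuous function is a limit of polynomials in this norm, by Bernstein's weighted approximation theorem [Lubinsky, 2007]. Finally, $\mathbb E\,e^{c|U_i-\mathbb EU_i|}\le2$ bounds the $L^r$ error by twice the weighted error. This proves the claim.

Let $v_i$ be a polynomial with $v_i'(x)=s_i(x-\mathbb EU_i)$. Set $\tilde V=v(U)=(v_i(U_i))_i$.

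*Step 2: matching the means of all derivatives.* Let $\tilde p$ be the polynomial of degree at most $k$ with
$$\mathbb E\,\partial_\alpha\tilde p(\tilde V)=\mathbb E\,\partial_\alpha p(V)\qquad\text{for }0\le|\alpha|\le k .$$
In the monomial basis these equations are triangular with nonzero diagonal. So $\tilde p$ exists, is unique, and is linear in $p$. Equivalently, $p$ and $\tilde p$ have the same coefficients in the Appell bases of $V$ and $\tilde V$ [Avram and Taqqu, 1987]. Define $P=\tilde p\circ v$.

The differences $D_\alpha=\partial_\alpha p(V)-\partial_\alpha\tilde p(\tilde V)$ are centered functions of $U$. Their partial derivatives are
$$\partial_iD_\alpha=(\sigma_i'-v_i')(U_i)\,\partial_{\alpha i}p(V)+v_i'(U_i)\,D_{\alpha i}.$$
Let $d_j^2=\sum_{|\alpha|=j}\|D_\alpha\|_{q_j}^2$. Since $q_{j+1}=2q_j$, Hölder's inequality, (6) and (7) give, for $j<k$,
$$\Big(\sum_{|\alpha|=j}\sum_i\|\partial_iD_\alpha\|_{q_j}^2\Big)^{1/2}\le C\tau[p]_V+(\kappa+1)\,d_{j+1}.\tag{8}$$
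By (5), $d_j\le C(\tau[p]_V+d_{j+1})$. Derivatives of order $k$ are constant, so $d_k=0$. Hence $d_j\le C\tau[p]_V$ for all $j$, where $C$ depends on $(k,\kappa,M)$ but not on $\tau$.

The error $p\circ\sigma-P$ equals $D_\emptyset$, and (8) bounds its gradient. A small enough $\tau$ gives the first inequality in (4). This choice fixes the finite list, and with it a bound $k'$ on $\deg P$.

*Step 3: roughness.* By the chain rule, $\partial_\alpha P$ is a sum over partitions of the positions of $\alpha$ into blocks on which $\alpha$ is constant. Blocks with sizes $j_1,\dots,j_l$ and values $\alpha'=(i_1,\dots,i_l)$ contribute
$$\partial_{\alpha'}\tilde p(\tilde V)\prod_{b=1}^lv_{i_b}^{(j_b)}(U_{i_b}).$$
The product has bounded $L^4$ norm, because the $s_i$ come from a finite list. For a fixed partition, the map $\alpha\mapsto\alpha'$ is injective. The number of partitions is bounded because $|\alpha|\le k'$. Therefore
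$$[P]_U^2\le C\sum_{|\alpha'|\ge1}\|\partial_{\alpha'}\tilde p(\tilde V)\|_4^2\le C\sum_{|\alpha'|\ge1}\|\partial_{\alpha'}p(V)\|_4^2+C\sum_jd_j^2\le B^2[p]_V^2 .$$

*Step 4: composition.* For a linear layer take $P=p\circ W$. There is no error, and $\nabla^jP=(W^\top)^{\otimes j}(\nabla^jp)\circ W$ gives $[P]_U\le\kappa^k[p]_{WU}$.

For a general network, induct on the number of layers. Write $F=F_2\circ F_1$, where $F_2$ is the last layer. The map $F_1$ is $\kappa^{2L}$-Lipschitz, so $F_1(U)$ has bounded Poincaré constant. Approximate $p\circ F_2$ at $F_1(U)$ with tolerance $\delta/(2\kappa^{2L})$. This gives $P_1$ of bounded degree and roughness at most $B_1[p]_{F(U)}$. Then approximate $P_1\circ F_1$ at $U$ with tolerance $\delta/(2B_1)$. The chain rule and the triangle inequality give (4). □

A leaky ReLU is regular only if its input rarely falls near the kink, and we need this uniformly in $n$. The next argument is a quantitative form of the integration-by-parts method for proving that a density exists [Bouleau and Hirsch, 1991].

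**Lemma 3.** *In case (c1), $g$ is $\Lambda$-regular at $Y$ and $g^{-1}$ is $\Lambda$-regular at $X$, with $\Lambda$ depending only on $(L,\kappa)$.*

*Proof.* The first condition is immediate. For the second, we show that each neuron input $u$ of $g$ satisfies
$$\sup_x\mathbb P(|u-x|\le\tau)\le\omega(\tau),\tag{9}$$
where $\omega$ depends only on $(L,\kappa)$ and $\omega(\tau)\to0$ as $\tau\to0$.

The bound (9) implies regularity of the neuron. Indeed, $s(x)=\frac1{2\tau}\int_{x-\tau}^{x+\tau}\sigma'$ is $(\kappa/\tau)$-Lipschitz. If $\mu$ is the variation measure of $\sigma'$, then $|s(x)-\sigma'(x)|\le\mu([x-\tau,x+\tau])$ almost everywhere. Fubini's theorem gives $\mathbb E|s(u)-\sigma'(u)|\le\mu(\mathbb R)\,\omega(\tau)$.

We prove (9) layer by layer. If it holds for the earlier layers, then $u=u(Y)$ is a coordinate of a regular network. For each $\delta$, Lemma 2 gives a polynomial $P$ with $\mathbb E\|\nabla u-\nabla P\|^2\le\delta^2$ and $[P]_Y\le B(\delta)$. The layers are square and well conditioned, so $\kappa^{-2L}\le\|\nabla u\|\le\kappa^{2L}$ almost everywhere.

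Let $\varphi$ be $u-x$ clipped to $[-\tau,\tau]$. Then
$$\kappa^{-4L}\,\mathbb P(|u-x|\le\tau)\le\mathbb E[\nabla\varphi^\top\nabla u]\le\kappa^{2L}\delta+\mathbb E[\nabla\varphi^\top\nabla P].$$
Given $Z$, the vector $Y$ is Gaussian. With $J=\eta_1^\top\nabla P-\operatorname{tr}\nabla^2P$, Gaussian integration by parts gives
$$\mathbb E[\nabla\varphi^\top\nabla P]=\mathbb E[\varphi J],\qquad\mathbb EJ^2=\mathbb E\|\nabla P\|^2+\mathbb E\|\nabla^2P\|_F^2\le B(\delta)^2 .$$
Thus $\mathbb P(|u-x|\le\tau)\le\kappa^{4L}\inf_\delta\{\kappa^{2L}\delta+\tau B(\delta)\}$, which tends to zero with $\tau$. This proves (9).

The neuron inputs of $g^{-1}$ are the variables $\sigma(u)$, which satisfy (9) with $\omega(\kappa\tau)$. The derivative of $\sigma^{-1}$ is bounded by $\kappa$ and has variation at most $\kappa^3$. So $g^{-1}$ is regular too. □

Applying $g^{-1}$ to each block of $\mathbf X$ gives an $(L,\kappa)$-network whose neuron inputs have the same marginal laws. It is therefore regular. Lemmas 2 and 3 now prove Theorem 2. □

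### A.3 Nonlinear features leave removable noise

For a square-integrable random variable $u$, let $\operatorname{dist}(u)^2=\min_\theta\operatorname{Var}(u-\theta^\top Y)$. The next lemma is a Gaussian, $m$-sample analogue of the projection inequality of Johnson and Barron [2004].

**Lemma 4.** *Let $m\ge3$, let $\phi:\mathbb R^n\to\mathbb R$ have polynomial growth, and put $\bar\phi=\frac1m\sum_{t\le m}\phi(Y_t)$. Then*
$$\operatorname{dist}(\phi(Y))^2\le38\kappa^2\,m\,\mathbb E\operatorname{Var}(\bar\phi\mid S).$$

*Proof.* The residuals $\zeta_t=Y_t-S$ are jointly Gaussian and independent of $S$. Each has covariance $\varsigma I$, where $\varsigma=1-1/m\ge2/3$. Distinct residuals have correlation $\rho=-1/(m-1)$.

For fixed $s$, expand $\phi(s+\zeta_1)$ into Hermite components in $\zeta_1$. Let $a_j(s)$ be the second moment of the component of degree $j$. By Mehler's formula,
$$m\operatorname{Var}(\bar\phi\mid S=s)=\sum_{j\ge1}\big(1+(m-1)\rho^j\big)a_j(s)\ge\frac34\sum_{j\ge2}a_j(s).\tag{10}$$
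Put $a=\sum_{j\ge2}\mathbb Ea_j(S)$ and $G(s)=\mathbb E\phi(s+\zeta_1)$. The components of degrees zero and one are $G(s)$ and $\nabla G(s)^\top\zeta_1$. Also $a_2(s)=\frac12\varsigma^2\|\nabla^2G(s)\|_F^2$, so $\mathbb E\|\nabla^2G(S)\|_F^2\le\frac92a$.

Let $\theta=\mathbb E\nabla G(S)$. Two applications of the Poincaré inequality for $S$ give
$$\mathbb E\|\nabla G(S)-\theta\|^2\le9\kappa a,\qquad\operatorname{Var}(G(S)-\theta^\top S)\le18\kappa^2a .$$
By orthogonality of the Hermite components,
$$\operatorname{Var}(\phi(Y)-\theta^\top Y)=\operatorname{Var}(G(S)-\theta^\top S)+\varsigma\,\mathbb E\|\nabla G(S)-\theta\|^2+a\le28\kappa^2a .$$
Combining this with (10) proves the lemma. □

### A.4 Proof of Thm 1

Take $m=\lceil25000\kappa^4/\varepsilon^2\rceil$ and $\gamma=10\kappa/m$. We choose $k,\lambda,k',\lambda'$ in that order.

*Step 1: linear functions of the state have small loss.* Apply Theorem 2 to $g^{-1}$ and $p(y)=\theta^\top y$, with tolerance $1/m$. This fixes $k$ and gives polynomials $f_\theta$, linear in $\theta$, with
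$$\|f_\theta(X)-\theta^\top Y\|_2\le\|\theta\|/m,\qquad[f_\theta]_X\le B_1\|\theta\|,$$
where we may take $B_1\ge1$. Set $\lambda=1/(mB_1^2)$.

The vectors $\mathbf X$ and $\mathbf Y$ determine each other, and the posterior of $Z$ given $\mathbf Y$ depends only on $S$. Differentiating the convolution density $p_S$ of $S$ in either factor gives
$$m\,\mathbb E[Z-S\mid S]=\nabla\log p_S(S)=\mathbb E[\nabla\log\pi(Z)\mid S].$$
Hence $\|\theta^\top(S-\mathbb E[Y_{m+1}\mid\mathbf X])\|_2\le\sqrt\kappa\,\|\theta\|/m$. The maximum in (2) is at most $\|\mathbb E[r_f\mid\mathbf X]\|_2^2$. So, for every $k'$ and $\lambda'$,
$$\mathcal L(f_\theta)\le\frac{(\sqrt\kappa+2)^2+1}{m}\|\theta\|^2\le\gamma\|\theta\|^2.\tag{11}$$

*Step 2: a small loss forces near linearity.* Let $\deg f\le k$, put $\bar f=\frac1m\sum_{t\le m}f(X_t)$, and define
$$w^*=\sqrt m\,(\bar f-\mathbb E[\bar f\mid S]).$$
The variable $w^*$ is orthogonal to all functions of $S$, and $\mathbb E[f(X_{m+1})\mid\mathbf X]$ is such a function. Thus $\mathbb E[(r_f-w^*)w^*]=0$. We approximate $w^*$ by a polynomial in $\mathbf X$.

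Fix $\delta\in(0,1)$. Theorem 2 for $g$ gives a polynomial $\phi$ of bounded degree with $\|f(X)-\phi(Y)\|_2\le\delta[f]_X$ and $[\phi]_Y\le B_2[f]_X$. With $G(s)=\mathbb E\phi(s+\zeta_1)$ as above,
$$w^\circ(\mathbf Y)=\sqrt m\,(\bar\phi-G(S))$$
is a polynomial in $\mathbf Y$, and $\|w^\circ-w^*\|_2\le\sqrt m\,\delta[f]_X$.

Since $\partial_\alpha G(S)=\mathbb E[\partial_\alpha\phi(Y)\mid S]$, we have $[G]_S\le[\phi]_Y$. The maps $\mathbf Y\mapsto Y_t$ and $\mathbf Y\mapsto S$ are linear contractions, so $[w^\circ]_{\mathbf Y}\le2\sqrt m\,B_2[f]_X$.

Now apply Theorem 2 to $w^\circ$ and the blockwise $g^{-1}$, with tolerance $\delta/(2B_2)$. We obtain a polynomial $w$ of degree at most some $k'$ such that $e=w(\mathbf X)-w^*$ satisfies
$$\|e\|_2\le2\sqrt m\,\delta[f]_X,\qquad[w]_{\mathbf X}\le B_3[f]_X .$$
Orthogonality and the Poincaré inequality give $\|r_f-w^*\|_2\le\|r_f\|_2\le C\sqrt m\,[f]_X$, with $C=C(L,\kappa)$. Therefore
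$$2\,\mathbb E[r_fw]-\mathbb Ew^2=\|w^*\|_2^2+2\,\mathbb E[(r_f-w^*)e]-\|e\|_2^2\ge\|w^*\|_2^2-Cm\delta[f]_X^2 .$$
Choose $\delta$ with $Cm\delta\le\lambda/2$. This fixes $k'$ and $B_3$. Then choose $\lambda'\in(0,1]$ with $\lambda'B_3^2\le\lambda/2$. It follows that $\mathcal L(f)\ge\|w^*\|_2^2$. By Lemma 4 applied to $f\circ g$,
$$\operatorname{dist}(f(X))^2\le38\kappa^2\mathcal L(f)\qquad\text{whenever }\deg f\le k.\tag{12}$$

*Step 3: sampling.* For the analysis, use a basis of centered polynomials $f$ that is orthonormal for $[f]_X^2$. Use a basis of polynomials $w$ that is orthonormal for $\mathbb Ew^2+[w]_{\mathbf X}^2$. Each has at most $N=(md+1)^{\max(k,k')}$ elements.

Consider the matrices of the five forms $\operatorname{Var}f$, $[f]_X^2$, $\mathbb E[r_fw]$, $\mathbb Ew^2$ and $[w]_{\mathbf X}^2$. By Lemma 1, every basis element $p$ has bounded $\|p\|_4$ and bounded $\sum_{|\alpha|\ge1}\|\partial_\alpha p\|_4^2$. By Cauchy–Schwarz, every empirical matrix entry then has mean squared error at most $C/Q$. With probability at least $1-\beta$, all five matrices therefore have operator-norm error at most $CN/\sqrt{Q\beta}$.

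The maximum in (2) has matrix $\mathsf R\,\mathsf G^{-1}\mathsf R^\top$. Here $\mathsf R$ represents $\mathbb E[r_fw]$ and has bounded norm, and $\mathsf G\succeq\lambda'I$ represents $\mathbb Ew^2+\lambda'[w]_{\mathbf X}^2$. Also $\mathcal L(f)\ge\lambda[f]_X^2$. Once the matrix errors are below a constant depending only on $(\varepsilon,L,\kappa)$, we have, for all $f$,
$$\tfrac12\mathcal L(f)\le\widehat{\mathcal L}(f)\le2\mathcal L(f),\qquad|\widehat{\operatorname{Var}}f-\operatorname{Var}f|\le\mathcal L(f).\tag{13}$$
This holds when $Q\ge d^C/\beta$. The algorithm can form its matrices in the monomial basis, in time $Q\,\mathrm{poly}(N)$.

*Step 4: the eigenspace.* Since $\operatorname{Cov}Y\succeq I$, we have $\operatorname{Var}f_\theta\ge\|\theta\|^2/2$. By (11) and (13), $\widehat{\operatorname{Var}}f_\theta\ge\|\theta\|^2/4$. So $\widehat{\mathcal L}\le8\gamma\widehat{\operatorname{Var}}$ on the $n$-dimensional space of the $f_\theta$ modulo constants. By Courant–Fischer, the same inequality holds on the span $\mathcal E$ of the coordinates of $h$. Using (13) and $\gamma\le1/32$,
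$$\mathcal L(f)\le32\gamma\operatorname{Var}f(X)\qquad(f\in\mathcal E).\tag{14}$$

In particular, the centered variables $f(X)-\mathbb Ef(X)$, for $f\in\mathcal E$, form an $n$-dimensional subspace of $L^2$. By (12) and (14), each of its unit vectors has squared distance at most $1216\kappa^2\gamma$ from the $n$-dimensional space of variables $\theta^\top(Y-\mathbb EY)$.

The largest principal angle between subspaces of equal dimension is symmetric, so the same bound holds in the other direction. Let $\ell(h(X))$ be the least-squares affine prediction of $Y$ from $h(X)$. For unit $\theta$,
$$\|\theta^\top(\ell(h(X))-Y)\|_2^2\le1216\kappa^2\gamma\operatorname{Var}(\theta^\top Y)\le2432\kappa^3\gamma\le\varepsilon^2 .$$
Finally, $\varepsilon<1$ and $\operatorname{Cov}Y\succeq I$ imply that $\theta^\top\ell(h(X))$ is never constant. Hence $\ell$ is invertible. □

### A.5 Proof of Thm 3

Apply Theorem 1 with failure probability $\beta/2$ and accuracy $\varepsilon_1=c_\kappa\varepsilon\sqrt{p_0/K}$, for a small $c_\kappa>0$. Condition on its success. Constants $C_\kappa$ depend only on $\kappa$.

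The errors of least squares with an intercept are unchanged by invertible affine maps of the regressors and by shifts of the response. To bound them, we may assume $\mathbb EZ=0$ and use the centered features $H_t=\ell(h(X_t))$. Write $\bar H_t$ and $\bar\eta_t$ for averages over the first $t$ visits.

For unit $\theta$, we have $\|\theta^\top(\bar H_m-Z)\|_2\le\varepsilon_1+m^{-1/2}\le2\varepsilon_1$. The Cramér–Rao inequality gives $\operatorname{Cov}Z\succeq I/\kappa$, so $\operatorname{Cov}\bar H_m\succeq I/(4\kappa)$.

Let $(b_a,c_a)$ be the population least-squares coefficients for treatment $a$. Since $\xi$ has conditional mean zero, they minimize $\mathbb E[\mathbf 1_{A=a}(b^\top\bar H_m+c-\theta_a^\top Z)^2]$. Comparing with $(\theta_a,0)$ and using overlap gives
$$p_0\,\|b_a^\top\bar H_m+c_a-\theta_a^\top Z\|_2^2\le4\varepsilon_1^2 .$$
Therefore $\|b_a-\theta_a\|+|c_a|\le C_\kappa\varepsilon_1/\sqrt{p_0}$.

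By (14), the coordinates of $\ell\circ h$ have bounded roughness, and hence bounded fourth moments by Lemma 1. The entries of the normal equations thus have bounded variance, and their population Gram matrix is at least $p_0I/(4\kappa)$. By Chebyshev's inequality, $d^C/\beta$ patients bring all fitted coefficient vectors within $\varepsilon_1$ of their population values, with probability at least $1-\beta/2$.

For a new patient, the error in the estimated value of treatment $a$ at visit $t$ is then $\theta_a^\top\bar\eta_t+e_{a,t}$, where
$$e_{a,t}=\theta_a^\top(\bar H_t-Z-\bar\eta_t)+(\hat b_a-\theta_a)^\top\bar H_t+\hat c_a,\qquad\|e_{a,t}\|_2\le C_\kappa\varepsilon_1/\sqrt{p_0}.$$
For small $c_\kappa$, this gives $\sum_a\|e_{a,t}\|_2^2\le\varepsilon^2/4$. The regret in one round is at most twice the largest estimation error. Its mean is therefore at most $2\sqrt{2\log(2K)/t}+\varepsilon$. Summing over $t$ proves the first claim.

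The bias $\mathbb E[e_{a,t}\mid Z]$ does not depend on $t$. By Markov's inequality, all $K$ biases are smaller than $\Delta/2$ in absolute value outside a set of probability $\varepsilon^2/\Delta^2$. Given $Z$, each estimate is an average of i.i.d. variables with finite fourth moment. For a state outside this set with gap at least $\Delta$, a mistake at visit $t$ thus has probability $O(t^{-2})$. These probabilities are summable. □

### A.6 Proof of Thm 4

Write $y=(y',y_0)\in\mathbb R^\nu\times\mathbb R$, with $\nu=n-1$. Both parts test an encoder $h$ on $N=n^2$ fresh patients with one visit each. Let RSS be the residual sum of squares from regressing their values $y_0$ on $h(X)$ with an intercept. If (3) holds, then $\mathbb E[\mathrm{RSS}]\le\varepsilon^2N$.

**Lemma 5.** *Suppose that, given $h$ and the test contexts, the test values $y_0$ are independent and each lies in an interval of length $2a$. Suppose their conditional variances sum to at least $c_1a^2N$, for a constant $c_1>0$. Then $\mathrm{RSS}\ge c_1a^2N/2$ with probability $1-o(1)$.*

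*Proof.* Conditionally, $\sqrt{\mathrm{RSS}}$ is the distance to a fixed subspace of dimension at most $n+1$. Each variance is at most $a^2$, so $\mathbb E[\mathrm{RSS}]\ge c_1a^2N-a^2(n+1)$. This distance is convex and 1-Lipschitz. Its variance is thus at most $4a^2$, by the convex Poincaré inequality [Boucheron et al., 2013, Chapter 3]. Chebyshev's inequality finishes the proof. □

*Part (a).* Continuous LWE asks us to distinguish two kinds of samples $(x,b)$ with $x\sim\mathcal N(0,I_\nu)$. In the planted case,
$$b=\sqrt\nu\,w^\top x+e\pmod1,\qquad e\sim\mathcal N(0,s^2),$$
for a hidden, uniformly random unit vector $w$. In the null case, $b$ is uniform and independent of $x$. For any inverse-polynomial $s$, an efficient distinguisher gives an efficient quantum algorithm for GapSVP with a polynomial factor [Bruna et al., 2021]. We adapt the reduction of Song et al. [2021] for periodic neurons to repeated visits.

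Let $a=1/(64\nu^2)$. Put $\chi(u)=a(\cos(2\pi\sqrt\nu\,u)-1)$ for $|u|\le\sqrt\nu$, and $\chi(u)=0$ otherwise. Then $\chi$ is $C^1$, $|\chi'|\le1/10$, and $\chi'$ has variation at most 1. The map
$$g(y)=(y',\,y_0+\chi(w^\top y'))$$
satisfies (c1) with $L=\kappa=2$. To see this, rotate so that $u=w^\top y'$ is a coordinate. Apply the activation $u\mapsto u+\chi(u)$ and add the result to $y_0$. Then apply the inverse activation, subtract $u$ from the last coordinate, and rotate back.

To simulate a patient, use one sample $(x,b)$ for the state and one sample $(x_t,b_t)$ for each visit. Draw the last latent coordinates $y_{0,t}$ as in (1), and output
$$X_t=\big(x+x_t,\ y_{0,t}+a(\cos(2\pi(b+b_t))-1)\big).$$
Run the learner with $\varepsilon=a/30$, enforcing its time bound. Compute RSS on simulated test patients, and answer "planted" exactly when this succeeds and $\mathrm{RSS}<a^2N/6$.

In the planted case, all of the polynomially many values $|w^\top(x+x_t)|$ are at most $\sqrt\nu$ with probability $1-o(1)$. Then $X_t=g(x+x_t,\tilde y_{0,t})$, where $|\tilde y_{0,t}-y_{0,t}|\le2\pi a|e+e_t|$. Choose the inverse polynomial $s$ so that the vector of all these shifts has norm $o(a)$ with probability $1-o(1)$.

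The shifts are independent of the Gaussian vector $(y_{0,t})$, whose covariance is at least $I$. The shifted latent data are therefore within $o(1)$ of model (1) in total variation. The shifts also change $\sqrt{\mathrm{RSS}}$ by only $o(a)$. By Markov's inequality, we answer "planted" with probability at least $0.65-o(1)$.

In the null case, the test phases $b+b_t$ are independent and uniform modulo 1. With probability $1-o(1)$, the last coordinate of every test context is at most $\nu$ in absolute value. Given such a context, the phase has density $1+o(1)$, uniformly. So $y_0$ lies in an interval of length $2a$ and has conditional variance at least $a^2/3$. By Lemma 5, we answer "planted" with probability $o(1)$. This is the required distinguisher.

*Part (b).* Let $\Gamma$ be an $n^2\times\nu^\nu$ matrix with independent $\mathcal N(0,n^{-2})$ entries. For unit $u\in\mathbb R^\nu$, put $v(u)=\Gamma u^{\otimes\nu}$.

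Consider the unit vectors $u^{\otimes\nu}$ and $\nu^{-1/2}\frac{d}{dt}(u+tw)^{\otimes\nu}|_{t=0}$, for orthonormal $u,w$. They have covering numbers at most $(C\nu^2/\delta)^{2\nu}$ at scale $\delta$. By Dudley's inequality, their Gaussian complexity is $O(\sqrt{n\log n})$. The matrix deviation inequality [Vershynin, 2018, Theorem 9.1.1] then bounds the expected supremum of $\big|\|\Gamma x\|-1\big|$ over these vectors by $O(\sqrt{\log n/n})$. So with probability $1-o(1)$, we have $\frac12\le\|v\|\le2$ everywhere, and $v$ is $2\sqrt\nu$-Lipschitz for geodesic distance.

Let $\psi$ equal 0 on $[0,\frac12]$, equal 1 on $[1,\infty)$, and be linear in between. Define
$$b(y)=\psi(\|y'\|/\sqrt\nu)\max(-1,\min(y_0,1)),\qquad g(y)=\big(y',\ y_0-b(y),\ b(y)\,v(y'/\|y'\|)\big).$$
On the event above, $g$ is $C$-Lipschitz, because $b$ is bounded, Lipschitz, and zero for $\|y'\|\le\sqrt\nu/2$. Changing only $y_0$ by $t$ moves $g$ by at least $|t|/3$. Since $g$ also contains $y'$, it is $\kappa_0$-bi-Lipschitz for an absolute $\kappa_0$.

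There are at most $N'=e^{cn}+N$ training and test visits. Two distinct visits have latent correlation $0$ or $1/2$. For small $c$, Gaussian concentration and a union bound give the following with probability $1-o(1)$: every visit has $\|y'\|\ge\sqrt\nu$, and the directions $u=y'/\|y'\|$ of distinct visits satisfy $|u^\top\tilde u|\le3/4$.

Given such latent values, each coordinate of $v$ has a correlation matrix $\Sigma$ across visits with $\|\Sigma-I\|_F\le N'(3/4)^\nu$. The Kullback–Leibler divergence from independent values of $v$ is at most $n^2\|\Sigma-I\|_F^2=o(1)$. At a cost of $o(1)$ in total variation, we may therefore draw a fresh $v\sim\mathcal N(0,n^{-2}I)$ at every visit.

In that experiment, a test context with $\|y'\|\ge\sqrt\nu$ reveals $y_0$ when $|y_0|>1$. Otherwise it equals $(y',0,y_0v)$, and the conditional law of $y_0$ is symmetric on $[-1,1]$. By the law of large numbers, the hypotheses of Lemma 5 hold with probability $1-o(1)$, for $a=1$ and $c_1=\frac12\mathbb E[y_0^2\mathbf 1_{|y_0|\le1}]$. Hence $\mathrm{RSS}\ge c_1N/2$ with probability $1-o(1)$.

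An estimator that attained (3) with probability $2/3$ for every $\kappa_0$-bi-Lipschitz map would instead give $\mathrm{RSS}\le4\varepsilon_0^2N$ with probability at least $\frac12-o(1)$. This is a contradiction when $\varepsilon_0^2<c_1/8$. □
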